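# NORMALIZED 2-HOMOGENEOUS NETWORKS MAXIMIZE THE $\mathcal F_1$ MARGIN EXACTLY, AND HOW LONG THEY TAKE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work studies gradient flow on networks ending in a product of two linear layers, as happens when a normalization layer feeds the output layer. For shallow normalized ReLU networks, a recent manuscript obtains $1/16$ of the optimal $\mathcal F_1$ margin, at a width exponential and a time doubly exponential in the sample size. The first set of results here reaches any fraction $1-\epsilon$, and keeps it forever, once $\ln(\text{width})$ and $\ln\ln(\text{time})$ are of order $d/\epsilon$ up to logarithms, where $d$ is the input dimension. Moreover, on *every* separable sample, the margin converges to *exactly* the global optimum at finite width, from random initialization and with all layers trained. The second set of results consists of lower bounds. The order $d/\epsilon$ for $\ln\ln(\text{time})$ is sharp, exponential width is necessary for near-optimal margins, and even the test error $\widetilde{\mathcal O}(1/(n\gamma^2))$ can take doubly exponential time to appear.

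## 1 INTRODUCTION

Margins give one of the few rigorous routes from training dynamics to test error. For shallow networks, the natural target is the best margin in the class $\mathcal F_1$ of Bach (2017), where a predictor may use any features but pays for the $\ell_1$ norm of its outer weights. Reaching this target beats kernel methods on problems such as sparse parity (Wei et al., 2018). Unfortunately, the general theory of homogeneous networks promises only a stationary point of the margin (Lyu & Li, 2019), and stationary points can be suboptimal (Vardi et al., 2021).

Global guarantees for general data have come at a price. Wei et al. (2018) add noise to the dynamics. Chizat & Bach (2020) take infinite width and assume that the primal and dual variables converge. Telgarsky (2022) has finite width, but forbids the inner weights from rotating.

The closest work is the manuscript *The ubiquity of 2-homogeneity, how its implicit bias selects features, and other stories*, cited below as [U2H]. It shows that on a *normalized* network, unmodified gradient flow attains a constant fraction of the $\mathcal F_1$ margin. Its time bound is doubly exponential, which its authors suspect is due only to the proof.

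The present work determines what this flow achieves and how long it takes. The contributions are as follows.

1. Section 3 strengthens the abstract margin theorem of [U2H]. The constant factor becomes $1-\epsilon$, and the factor $n/\gamma$ leaves the top exponent of the time bound.
2. Section 4 applies this to shallow normalized networks with explicit width and time, and then shows that a finite width suffices for exact global margin maximization.
3. Section 5 shows that the doubly exponential time is real, both for the margin and for the test error.

The body gives statements and sketches, and the appendices give the proofs.

### 1.1 MAIN RESULT TEASER

The task is binary classification with the logistic loss on a sample $S=((x_i,y_i))_{i=1}^n$, using the predictor $h(x;w)=\langle a\odot b,F(x;V)\rangle$. Its margin at time $t$ is
$$\operatorname{mar}(t):=\frac{2\min_i y_ih(x_i;w(t))}{\|a(t)\|^2+\|b(t)\|^2}.$$
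The factor 2 puts this on the scale of the $\mathcal F_1$ margin, so the guarantee $\gamma/32$ of [U2H] reads $\operatorname{mar}(t)\ge\gamma/16$. The notation $\widetilde{\mathcal O}$ hides logarithms of $n,1/\gamma,1/\epsilon,1/\delta$.

**Abstract framework.** The first result concerns general inner layers.

**Theorem 1.1** (Informal version of Theorem 3.1). *Let $\epsilon\le1/2$. Suppose some reweighting of the initial features has margin $\gamma$ and relative entropy $R$, and the inner gradients are small enough. Then $\operatorname{mar}(t)\ge(1-\epsilon)\gamma$ for all $t\ge t_0$, where $\ln\ln t_0=\widetilde{\mathcal O}((1+R)/\epsilon)$.*

**Shallow normalized ReLU networks.** Now let $\|x\|\le1$, let $\sigma$ be the ReLU, and let
$$h(x;w)=\sum_{j=1}^m a_jb_j\,\sigma\big(\langle v_j/\|v_j\|,x\rangle\big).\tag{1}$$
Write $\gamma_S$ for the $\mathcal F_1$ margin of the sample, which no network of any width can exceed.

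**Theorem 1.2** (See Theorem 4.1). *Train all parameters in eq. (1) by gradient flow from random initialization. Each of the following holds with probability at least $1-\delta$.*

1. *(**Near-optimal margins.**) Let $\epsilon\le1/2$ and $\gamma_S\ge\gamma>0$. There are $m_0,t_0$ with $\ln m_0$ and $\ln\ln t_0$ both $\widetilde{\mathcal O}(d/\epsilon)$ such that, if $m\ge m_0$,*
$$\operatorname{mar}(t)\ge(1-\epsilon)\gamma\qquad\text{for all }t\ge t_0.$$
*For i.i.d. data from a distribution with margin $\gamma$, the test error is $\widetilde{\mathcal O}(1/(n\gamma^2))$ at all these times.*

2. *(**Exactly optimal margins.**) For every sample with $\gamma_S>0$ there is a finite $m_*(S,\delta)$ such that, if $m\ge m_*$, then $\operatorname{mar}(t)\to\gamma_S$.*

The comparison with the main theorem of [U2H], for the same architecture, initialization and algorithm, is as follows.

| | fraction of the margin | $\ln(\text{width})$ | $\ln\ln(\text{time})$ |
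|---|---|---|---|
| [U2H] | $1/16$ | $\widetilde{\mathcal O}(nd/\gamma)$ | $\widetilde{\mathcal O}(nd/\gamma)$ |
| Part 1 | $1-\epsilon$ | $\widetilde{\mathcal O}(d/\epsilon)$ | $\widetilde{\mathcal O}(d/\epsilon)$ |
| Part 2 | $1$ | finite | in the limit |

Part 2 assumes no genericity, uniqueness, smoothness or convergence. It does use the normalization, so it does not settle the question of Chizat & Bach (2020) for unnormalized networks.

**Lower bounds.** The width and time above are enormous, and in the worst case they have to be.

**Theorem 1.3** (Informal version of Theorem 5.1). *For eq. (1), there are data on which:*

1. *wide networks need $\ln\ln t=\Omega(d)$ for any fixed fraction of the margin, and $\ln\ln t=\Omega(d/\epsilon)$ for the fraction $1-\epsilon$;*
2. *the fraction $0.9$ needs $\ln m=\Omega(d)$, and needs $\ln\ln t=\Omega(d)$ at every width;*
3. *wide networks fit the sample in polynomial time, but their test error exceeds $1/(n\gamma^2)$ by a polynomial factor until $\ln\ln t=\Omega(\gamma^{-1/4})$.*

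## 2 PRELIMINARIES

**Architecture.** Assume $|F_j|\le1$, and that each $F_j(x_i;\cdot)$ is locally Lipschitz and definable in a fixed o-minimal structure (for instance, semialgebraic). Initially the $a_j,b_j$ are independent and uniform on $\{\pm1/\sqrt m\}$. Write $f_i:=y_ih(x_i;w)$, $\ell(z):=\ln(1+e^{-z})$ and $\mathcal L:=\frac1n\sum_i\ell(f_i)$.

**Gradient flow.** A flow is a locally absolutely continuous solution of $\dot w\in-\partial\mathcal L(w)$ on $[0,\infty)$, where $\partial$ is the Clarke differential. All results hold for every flow. Two standard facts are used.

- **(F1)** If $f$ is locally Lipschitz and definable and $v(\cdot)$ is absolutely continuous, then at almost every time $(f\circ v)'=\langle\zeta,v'\rangle$ for all $\zeta\in\partial f(v)$ (Davis et al., 2020, Theorem 5.8). The graph of $\partial f$ is closed and definable.
- **(F2)** An infinite definable subset of $\mathbb R$ contains an interval. A definable family of nonempty sets has a definable selection. A definable function of one variable is $C^1$ outside a finite set (van den Dries, 1998).

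**Reparameterization.** Following [U2H], set $\beta_j:=\operatorname{sgn}(a_j(0)b_j(0))$. The difference $a_j-\beta_jb_j$ solves a homogeneous linear equation and starts at zero, so it vanishes forever. Define
$$u_j:=a_j^2,\qquad U:=\|u\|_1,\qquad p:=u/U,\qquad z_{ij}:=y_i\beta_jF_j(x_i;V).$$
Then $U(0)=1$, $f_i=\langle u,z_i\rangle$ and $\operatorname{mar}=\min_if_i/U$. Define also
$$G:=\frac1n\sum_i|\ell'(f_i)|,\qquad q_i:=\frac{|\ell'(f_i)|}{nG},\qquad g_j:=\sum_iq_iz_{ij},\qquad\bar g:=\langle p,g\rangle.$$
Along the flow, primes denote derivatives in the clock $\tau(t):=\int_0^tG\le t$. Clarke's chain rule gives, almost everywhere and for some $\zeta_{ij}\in\partial_Vz_{ij}$,
$$u_j'=2u_jg_j,\qquad U'=2U\bar g=2\langle q,f\rangle,\qquad V'=\sum_{i,j}q_iu_j\zeta_{ij}.\tag{2}$$
The clock is unbounded: otherwise $U\le e^{2\tau}$ would be bounded, so $G$ would be bounded away from zero.

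## 3 ANALYSIS FOR ABSTRACT ARCHITECTURES

### 3.1 RESTATEMENT OF THEOREM 1.1

**Theorem 3.1.** *Let $\bar p$ be a probability vector with $\min_i\langle\bar p,z_i(0)\rangle\ge\gamma$ and $\sum_j\bar p_j\ln(m\bar p_j)\le R$. Given $0<\rho<\gamma$, define*
$$B:=1+\frac{\ln(2n)}\rho,\qquad T:=\frac{R+\ln B}{\gamma-\rho},\qquad t_0:=T\,(2en)^{\exp(2\rho T)}.$$
*Suppose that up to time $t_0$, $|\langle\zeta_{ij},\zeta_{rk}\rangle|$ is at most $C_1$ when $j=k$ and at most $C_2$ when $j\ne k$, where*
$$\big(C_1\|\bar p\|_\infty+C_2\big)\,Be^{2\rho T}\le\rho(\gamma-\rho).\tag{3}$$
*Then $\operatorname{mar}(t)\ge\rho$ for all $t\ge t_0$.*

The constants $C_1,C_2$ are those of [U2H]. That work needs $\ln\ln t\ge4nR/\gamma$ to reach $\rho=\gamma/16$, whereas the top exponent here is $2\rho T=\frac2{15}(R+\ln B)$. At the other extreme, taking $\rho$ small enough that $\rho T\le1$ gives a margin of order $\gamma/(R+\ln B)$ in polynomial time.

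### 3.2 NORM GROWTH AND NONDECREASING MARGINS

Let $\psi:=\ell^{-1}(n\mathcal L)$ be the smooth margin, and $\psi_+:=\max\{\psi,0\}$.

**Lemma 3.2.**

1. *$\psi\le\min_if_i\le\langle q,f\rangle\le\ln(1/G)\le\psi_++\ln(2n)$.*
2. *$U(t)\le2+2\tau(t)\ln t$ for all $t>0$.*
3. *$\psi$ is nondecreasing, and once $\psi\ge0$, almost everywhere*
$$\Big(\frac\psi U\Big)'\ge2\sum_jp_j(g_j-\bar g)^2+\frac{\|V'\|^2}U.$$

Part 3 is the monotonicity property of Lyu & Li (2019) and [U2H], with the dissipation terms kept for use in Section 4. Part 2 drives the lower bounds in Section 5.

### 3.3 PROOF SKETCH OF THEOREM 3.1

By eq. (2) and Lemma 3.2, the growth rate of $\ln U$ is at most about twice the current margin. So while the margin is below $\rho$, the norm grows no faster than $e^{2\rho\tau}$. On the other hand, the weights on the good features grow at a geometric mean rate near $2\gamma$. These two rates become incompatible by $\tau=T$.

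The same upper bound on $U$ limits the movement of the good features until the margin reaches $\rho$. After that, monotonicity keeps the margin, and the features may move freely.

The entropy potential goes back to Winnow (Littlestone, 1988). It was used for frozen neurons by Chizat & Bach (2020, Section 4), and the estimate on feature movement follows [U2H].

## 4 SHALLOW NORMALIZED NETWORKS

This section allows any units of the form $F_j(x;V)=\phi(x;v_j/\|v_j\|)$, where each $\phi(x;\cdot):\mathbb S^{d-1}\to[-1,1]$ is 1-Lipschitz and definable. This includes eq. (1). The $v_j(0)$ are independent and uniform on the sphere.

For $\omega=(\beta,\theta)\in\Omega:=\{\pm1\}\times\mathbb S^{d-1}$, put $z_i(\omega):=y_i\beta\phi(x_i;\theta)$, and let $\partial z_i(\omega)$ be the Clarke differential of its scale-invariant extension in $\theta$. Neuron $j$ sits at $\omega_j:=(\beta_j,v_j/\|v_j\|)$. The $\mathcal F_1$ margin of the sample is
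$$\gamma_S:=\max_\nu\min_i\int z_i\,d\nu,$$
where $\nu$ ranges over probability measures on $\Omega$. Thus $\operatorname{mar}(t)\le\gamma_S$ always. The margin $\gamma_{\mathcal D}$ of a distribution is defined in the same way over its support, and $\gamma_S\ge\gamma_{\mathcal D}$ almost surely.

Call $c$ a *critical value* of $S$ if there are probability vectors $p,q$ and finitely many points $\omega_j\in\Omega$ such that, for all $i$ and $j$,
$$\sum_kp_kz_i(\omega_k)\ge c,\qquad\sum_rq_rz_r(\omega_j)=c,\qquad0\in\sum_rq_r\,\partial z_r(\omega_j).\tag{4}$$
The set $\Gamma_S$ of critical values does not depend on the width. For $\gamma_S>0$, define the gap
$$\Delta_S:=1-\frac{\sup\big(\{\gamma_S/2\}\cup\{c\in\Gamma_S:c<\gamma_S\}\big)}{\gamma_S}.$$

**Theorem 4.1.** *For $\epsilon,\delta\in(0,1)$ and $\gamma\in(0,1]$, define*
$$N:=\Big(\frac9{\epsilon\gamma}\Big)^d,\qquad A:=\ln(4N)+\ln\Big(1+\frac{\ln(2n)}{(1-\epsilon)\gamma}\Big),\qquad\lambda:=\frac{4(1-\epsilon)A}\epsilon,$$
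$$m_0(\gamma,\epsilon,\delta):=\max\Big\{16N\ln\frac{2N}\delta,\ \frac{2e^{A+\lambda}}{\epsilon(1-\epsilon)\gamma^2}\Big\},\qquad t_0:=\frac{2A}{\epsilon\gamma}(2en)^{e^\lambda}.$$

1. *If $m\ge m_0(\gamma,\epsilon,\delta)$, then with probability at least $1-\delta$ over the initialization, every sample of size $n$ with $\gamma_S\ge\gamma$ has $\operatorname{mar}(t)\ge(1-\epsilon)\gamma$ for all $t\ge t_0$.*

2. *Every sample with $\gamma_S>0$ has $\Delta_S>0$. If $m\ge m_0(\gamma_S,\Delta_S/2,\delta)$, then with probability at least $1-\delta$,*
$$\lim_{t\to\infty}\operatorname{mar}(t)=\gamma_S.$$

3. *For eq. (1), an i.i.d. sample with $n\ge2$ and $\gamma_{\mathcal D}\ge\gamma$, and $m\ge m_0(\gamma,\epsilon,\delta)$, with probability at least $1-2\delta$,*
$$\sup_{t\ge t_0}\Pr[yh(x;w(t))\le0]=\mathcal O\Big(\frac{\ln^3n}{n(1-\epsilon)^2\gamma^2}+\frac{\ln(1/\delta)}n\Big).$$

Part 1 follows by covering the sphere with caps and applying Theorem 3.1. Part 2 cannot come from feature selection alone, since finitely many random neurons generally miss the optimal directions. The remaining gap is closed by the movement of the inner weights, through the next two lemmas.

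**Lemma 4.2.** *If $\psi>0$ at some time, then $\operatorname{mar}(t)$ converges to an element of $\Gamma_S$.*

**Lemma 4.3.** *The set $\Gamma_S$ is finite.*

Part 1 lifts the margin above every suboptimal critical value, leaving $\gamma_S$ as the only possible limit.

Lemma 4.2 adapts the stationarity argument of Lyu & Li (2019). Lemma 4.3 is a Sard-type statement in the spirit of Bolte et al. (2007), made uniform in the width. For ReLUs, Wang et al. (2020) similarly identify stationary points with solutions of finitely many convex programs. The plan of a mirror descent phase followed by a local phase appears in Chizat (2019), for smooth regularized problems under nondegeneracy assumptions.

**Example 4.4** (Support-only 2-parity). Take any distribution on $\{\pm1/\sqrt d\}^d$, labeled by the parity of two coordinates. Then $\gamma_{\mathcal D}\ge1/\sqrt{8d}$ (Telgarsky, 2022). Theorem 4.1 gives test error $\widetilde{\mathcal O}(d/n)$ with $\ln m_0$ and $\ln\ln t_0$ both $\widetilde{\mathcal O}(d)$. The corresponding requirement in [U2H] is $\widetilde{\mathcal O}(nd^{3/2})$.

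## 5 LOWER BOUNDS ON TIME AND WIDTH

This section concerns eq. (1). The phrase *for wide networks* means with probability tending to 1 as $m\to\infty$, with everything else fixed. Such a bound limits any guarantee claimed for all $m\ge m_0$, including Theorem 4.1 and the main theorem of [U2H].

**Theorem 5.1.** *There is a universal constant $C$ such that the following hold.*

1. *(**Margin, wide networks.**) Let every example equal $(e_1,1)$, so that $\gamma_S=1$. Let $d\ge2$ and $\rho\in(0,1)$ satisfy $K:=d\rho^2/(1-\rho)\ge C\ln d$. For wide networks, $\operatorname{mar}(t)<\rho$ for all $t\le\exp(\exp(K/100))$.*

2. *(**Margin, every width.**) Let $S=((e_i,1))_{i=1}^d$ with $d\ge C$. For every $m$, with probability at least $1-2e^{-d/100}$, the inequality $\operatorname{mar}(t)\ge0.9\gamma_S$ can hold only if*
$$m\ge e^{d/100}\qquad\text{and}\qquad t\ge\exp(\exp(10^{-6}d)).$$

3. *(**Test error.**) For each integer $k\ge C$ there is a distribution in dimension $d=k^{23}$ with $\gamma_{\mathcal D}\ge\gamma:=k^{-4}/8$ and the following property. With probability $1-\mathcal O(1/k)$ over $n=k^{11}$ examples, for wide networks, at all times $t\in[k^{28},\exp(\exp(k))]$ the training error is zero and*
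$$\Pr[yh(x;w(t))<0]\ge\frac{k}{256\,n\gamma^2}.$$

For the sample in part 1, large $d$ and $\epsilon\le1/2$, the time at which wide networks reach margin $1-\epsilon$ therefore satisfies
$$\Omega(d/\epsilon)\le\ln\ln t\le\mathcal O\big((d/\epsilon)\ln(1/\epsilon)\big).$$

The mechanism is that the flow cannot amplify rare neurons without also amplifying common ones. Selection thus requires an exponentially large norm, and Lemma 3.2 turns an exponential norm into a doubly exponential time. In part 3, the network memorizes an imbalanced XOR sample through its noise coordinates long before it selects the XOR features.

Moroshko et al. (2020) found a related phenomenon in diagonal linear networks, where the $\ell_1$ bias can require extremely small losses. The width bound in part 2 uses the known persistence of inactive coordinates on orthogonal data (Boursier et al., 2022). Town et al. (2026) discuss its consequences for width in regression.

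Two questions remain open. The width in Theorem 4.1 is exponential in $1/\epsilon$, and Theorem 5.1 does not show this to be necessary. Also, no general quantitative lower bound on $\Delta_S$ is given here.

## A DEFERRED PROOFS FROM SECTION 3

*Proof of Lemma 3.2.* Note that $|\ell'(z)|=1/(1+e^z)=1-e^{-\ell(z)}$. Since $s\mapsto1-e^{-s}$ is subadditive on $[0,\infty)$ and $\ell(\psi)=\sum_i\ell(f_i)$,
$$nG\ge|\ell'(\psi)|=\frac1{1+e^\psi}\tag{5}$$
(compare Ji & Telgarsky, 2019, Lemma 5.4).

1. The first inequality holds because $\ell(\psi)\ge\ell(f_i)$ for each $i$, and the second because $q$ is a probability vector. Next, $f_i\le\ln(1+e^{f_i})=-\ln(nGq_i)$. Averaging under $q$, whose entropy is at most $\ln n$, gives the third. The fourth follows from eq. (5).

2. By eq. (2) and part 1, $\dot U\le2G\ln(1/G)$. Jensen's inequality gives $U(t)\le1+2\tau\ln(t/\tau)$, and $2\tau\ln(1/\tau)\le1$.

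3. By (F1) and eq. (2), $\langle q,f'\rangle=2\sum_ju_jg_j^2+\|V'\|^2\ge0$. Differentiating $\ell(\psi)=\sum_i\ell(f_i)$ and using eq. (5),
$$\psi'=\frac{nG}{|\ell'(\psi)|}\langle q,f'\rangle\ge2U\sum_jp_jg_j^2+\|V'\|^2.$$
If $\psi\ge0$, then $0\le\psi/U\le\bar g$ by part 1. Hence $(\psi/U)'=\psi'/U-2\bar g\,\psi/U\ge\psi'/U-2\bar g^2$, which gives the claim. $\square$

*Proof of Theorem 3.1.* Let $\tau_*\in[0,\infty]$ be the first clock value with $\psi/U\ge\rho$, and let $\tau_1:=\min\{\tau_*,T\}$. For $\tau<\tau_1$, Lemma 3.2 gives
$$U'/2\le\ln(1/G)\le\rho U+\ln(2n)=\rho(U+B-1).$$
By Grönwall's inequality,
$$U<U+B-1\le Be^{2\rho\tau}\qquad\text{on }[0,\tau_1].\tag{6}$$
Since $\rho B\le\ln(2en)$, it follows that $dt/d\tau=1/G\le(2en)^{\exp(2\rho T)}$ for $\tau<\tau_1$. So the clock reaches $\tau_1$ by time $t_0$, and the bounds $C_1,C_2$ apply throughout $[0,\tau_1]$.

By (F1) and eq. (2), for every $i$,
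$$|\langle\bar p,z_i\rangle'|=\Big|\sum_{j,r,k}\bar p_jq_ru_k\langle\zeta_{ij},\zeta_{rk}\rangle\Big|\le(C_1\|\bar p\|_\infty+C_2)\,U.$$
By eqs. (3) and (6), the integral of the right side over $[0,\tau_1]$ is at most $(\gamma-\rho)/2$. Thus $\langle\bar p,z_i\rangle\ge(\gamma+\rho)/2$ on this interval, and
$$\Big(\sum_j\bar p_j\ln(mu_j)\Big)'=2\sum_iq_i\langle\bar p,z_i\rangle\ge\gamma+\rho.$$
Integrating and applying Jensen's inequality, at $\tau_1$,
$$\ln U\ge\sum_{j:\bar p_j>0}\bar p_j\ln\frac{u_j}{\bar p_j}\ge(\gamma+\rho)\tau_1-R.$$
Comparison with eq. (6) gives $(\gamma-\rho)\tau_1<R+\ln B$, that is, $\tau_1<T$. Hence $\tau_*=\tau_1$, so $\psi/U\ge\rho$ at some time no later than $t_0$. Lemma 3.2 then gives $\operatorname{mar}\ge\psi/U\ge\rho$ at all later times. $\square$

## B DEFERRED PROOFS FROM SECTION 4

The map $v\mapsto\phi(x;v/\|v\|)$ is scale invariant. Its gradients, and hence its Clarke subgradients, are orthogonal to $v$ and have norm at most $1/\|v\|$. Therefore $\|v_j\|=1$ at all times, one may take $C_1=1$ and $C_2=0$, and
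$$v_j'=u_j\sum_iq_i\zeta_{ij},\qquad\zeta_{ij}\in\partial z_i(\omega_j),\qquad\|v_j'\|\le u_j.\tag{7}$$

*Proof of Lemma 4.2.* By Lemma 3.2, $\psi/U$ is eventually nondecreasing, with a limit $c\in(0,1]$. Since $(\ln U)'=2\bar g\ge2\psi/U$, we have $U\to\infty$. Part 1 of that lemma then shows that $\operatorname{mar}$ and $\bar g$ also converge to $c$.

By part 3 and eq. (7), the quantity
$$2\sum_jp_j(g_j-\bar g)^2+U\sum_jp_j^2\Big\|\sum_iq_i\zeta_{ij}\Big\|^2$$
is integrable over a half-line of clock values. It therefore tends to zero along some sequence $\tau\to\infty$ at which eq. (7) holds. Pass to a subsequence along which $p$, $q$, all $\omega_j$ and all $\zeta_{ij}$ converge. Each neuron with positive limiting $p_j$ has $g_j\to c$ and $\sum_iq_i\zeta_{ij}\to0$. Since the Clarke differential has closed graph and $\operatorname{mar}\to c$, the limits of these neurons satisfy eq. (4). $\square$

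*Proof of Lemma 4.3.* By Carathéodory's theorem, the vector $(\sum_jp_jz_i(\omega_j))_{i\le n}$ in eq. (4) can be represented using at most $n+1$ of the points $\omega_j$. The other two conditions hold point by point, so they survive this reduction. Thus exactly $n+1$ points, with repetitions allowed, always suffice, and $\Gamma_S$ is definable.

Suppose $\Gamma_S$ is infinite. By (F2), on some open interval of values $c$ there are witnesses $p(c),q(c),\omega_j(c)=(\beta_j,\theta_j(c))$ which are $C^1$ in $c$. Pick $c_0$ in this interval at which (F1) holds for all the functions $z_i(\omega_j(\cdot))$, and define
$$\Phi(c):=\sum_{i,j}q_i(c_0)\,p_j(c)\,z_i(\omega_j(c))-c.$$
By eq. (4), $\Phi\ge0$ and $\Phi(c_0)=0$, so $\Phi'(c_0)=0$. Now choose $\zeta_{ij}\in\partial z_i(\omega_j(c_0))$ with $\sum_iq_i(c_0)\zeta_{ij}=0$. Since $\sum_jp_j\equiv1$,
$$\Phi'(c_0)=c_0\sum_jp_j'+\sum_jp_j\Big\langle\sum_iq_i\zeta_{ij},\theta_j'\Big\rangle-1=-1,$$
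a contradiction. $\square$

*Proof of Theorem 4.1.*

1. The sphere is covered by at most $(1+8/(\epsilon\gamma))^d\le N$ caps of Euclidean radius $\epsilon\gamma/4$. These caps have equal measure, so each has measure at least $1/N$. Attaching a sign gives at most $2N$ signed caps covering $\Omega$. By the Chernoff bound, with probability at least $1-2Ne^{-m/(16N)}\ge1-\delta$, each signed cap contains at least $m/(4N)$ initial neurons. This event does not involve the sample.

   Take an optimal $\nu$, assign each point of $\Omega$ to the first signed cap containing it, and spread the mass assigned to each cap evenly over its neurons. The resulting $\bar p$ has $\|\bar p\|_\infty\le4N/m$, so $R=\ln(4N)$ is admissible. Mass moves by at most $\epsilon\gamma/2$, so $\bar p$ has initial margin at least $(1-\epsilon/2)\gamma$.

   Apply Theorem 3.1 with this margin and $\rho=(1-\epsilon)\gamma$. Then $R+\ln B=A$, $T=2A/(\epsilon\gamma)$ and $2\rho T=\lambda$. Condition (3) follows from $e^{A+\lambda}/m\le\epsilon(1-\epsilon)\gamma^2/2$, which holds since $m\ge m_0$.

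2. Lemma 4.3 gives $\Delta_S>0$. Use part 1 with $\gamma=\gamma_S$ and $\epsilon=\Delta_S/2$. The proof of Theorem 3.1 shows that eventually $\psi/U\ge(1-\Delta_S/2)\gamma_S>0$. By Lemma 4.2, the margin converges to a critical value in $[(1-\Delta_S/2)\gamma_S,\gamma_S]$. By the definition of $\Delta_S$, this value is $\gamma_S$.

3. This step is as in [U2H]. Let a class of $[-1,1]$-valued functions have worst-case Rademacher complexity $\mathfrak R_n$. By Srebro et al. (2010, Theorem 5), with probability $1-\delta$, every member with empirical margin at least $\rho$ has test error
$$\mathcal O\Big(\frac{\mathfrak R_n^2\ln^3n}{\rho^2}+\frac{\ln(\ln(4/\rho)/\delta)}n\Big).$$
At all times, $h/U$ lies in the symmetric convex hull of the functions $x\mapsto\sigma(\langle\theta,x\rangle)$ with $\|\theta\|=1$. By contraction, this class has $\mathfrak R_n\le2/\sqrt n$. Combine this with part 1. $\square$

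## C DEFERRED PROOFS FROM SECTION 5

Let $\mathbb E$ denote expectation under the uniform law on $\Omega$. Put $\alpha_i:=\int_0^\tau q_i$, so that $\alpha\ge0$ and $\|\alpha\|_1=\tau$. Define
$$H:=2\sum_i\alpha_iz_i,\qquad Z:=\mathbb Ee^H,\qquad\mathbb E_\alpha[\,\cdot\,]:=\frac{\mathbb E[\,\cdot\,e^H]}Z,\qquad\bar h(x):=\mathbb E_\alpha[\beta\sigma(\langle\theta,x\rangle)].$$
If all $u_j\le\eta$ up to clock $\tau$, then eqs. (2) and (7) give
$$\|v_j-v_j(0)\|\le\eta\tau,\qquad|\ln(mu_j)-H(\omega_j(0))|\le\eta\tau^2.\tag{8}$$

**Lemma C.1.** *Fix a sample and a horizon $\bar t$. As $m\to\infty$, both $U-Z$ and $h(x;w)/U-\bar h(x)$ tend to zero in probability, uniformly over flows, $t\le\bar t$ and $\|x\|\le1$.*

*Proof.* Since $\tau\le\bar t$, eq. (8) applies with $\eta=e^{2\bar t}/m$. So up to errors $\mathcal O(1/m)$, the values $U$ and $h(x;w)$ are the averages of $e^H$ and $\beta\sigma(\langle\theta,x\rangle)e^H$ over the initial neurons. These integrands are uniformly bounded and uniformly Lipschitz in $(\alpha,x)$, which ranges over a compact set. The uniform law of large numbers and the bound $Z\ge e^{-2\bar t}$ finish the proof. $\square$

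*Proof of Theorem 5.1, part 1.* Put $\kappa:=2\tau$, $M(\kappa):=\mathbb Ee^{\kappa\theta_1}$ and $r:=M'/M\ge0$, where primes now denote derivatives in $\kappa$. The law of $\beta\sigma(\theta_1)$ is an equal mixture of $0$ and the law of $\theta_1$. Hence $Z=(1+M)/2$ and $\bar h(e_1)=M'/(1+M)\le r$.

The density of $\theta_1$ is proportional to $(1-s^2)^{(d-3)/2}$. Integration by parts gives $(d-1)M'=\kappa(M-M'')$, that is,
$$r'=1-r^2-(d-1)r/\kappa.\tag{9}$$
Since $r'$ is a variance, it is nonnegative, so $\kappa\ge(d-1)r/(1-r^2)$.

Next let $r_0:=\kappa/(d+\kappa)$. The right side of eq. (9) is decreasing in $r\ge0$, and at $r_0$ it equals $(d+(d+1)\kappa)/(d+\kappa)^2\ge r_0'$. Thus $r'>r_0'$ wherever $r<r_0$. As $r(0)=r_0(0)=0$, this forces $r\ge r_0$. Integrating,
$$\ln M\ge Q:=\frac{\kappa^2}{2(d+\kappa)}.$$
Note that $Q$ is increasing in $\kappa$ and that $\kappa\le d+4Q$.

Suppose $\operatorname{mar}(t)\ge\rho$ at some $t\le\exp(\exp(K/100))$. By Lemma C.1, for wide networks $r\ge\rho-o(1)$ and $U\ge e^Q/2$. The first bound gives $\kappa\ge d\rho/(5(1-\rho))$, and so $Q\ge K/50$. Part 2 of Lemma 3.2 now yields
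$$\ln t\ge\frac{e^Q/2-2}{d+4Q}>e^{Q/2}\ge e^{K/100},$$
where the strict inequality uses $K\ge C\ln d$. This is a contradiction. $\square$

*Proof of Theorem 5.1, part 2.* A unit vector with at most $s$ positive coordinates has $\frac1d\sum_i\sigma(\theta_i)\le\sqrt s/d$. Hence $\gamma_S=1/\sqrt d$, attained at $\theta=(1,\dots,1)/\sqrt d$. While a coordinate $v_{ji}$ is negative, eq. (7) reads $v_{ji}'=-u_jg_jv_{ji}$, so it stays negative forever.

**Width.** Let $J$ be the set of neurons with at least $0.6d$ nonnegative initial coordinates. By the inequalities of Hoeffding and Markov, $|J|\le me^{-d/100}$ with probability at least $1-e^{-d/100}$. Suppose $\operatorname{mar}(t)\ge0.9\gamma_S$. Averaging over the examples and using $\sqrt{0.6}<0.8$ gives $0.9\le p(J)+0.8(1-p(J))$, so $p(J)\ge1/2$. In particular $J$ is nonempty and $m\ge e^{d/100}$.

**Time.** Assume $m\ge e^{d/100}$ and put $\xi:=10^{-3}$. By the VC inequality, with probability at least $1-e^{-d}$, every set $\{\beta=1,\ \langle\theta,e\rangle\ge s\}$ has initial empirical frequency within $\mathcal O(\sqrt{d/m})$ of its probability. For a unit vector $e$ and large $d$,
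$$\Pr[\langle\theta,e\rangle\ge\xi]=(1-\xi^2)^{d/2+o(d)}\ge4e^{-\xi^2d}.$$
So for every unit $e$, at least $me^{-\xi^2d}$ neurons have $\beta_j=1$ and $\langle v_j(0),e\rangle\ge\xi$. Also, at least $m/4$ neurons have $\beta_j=1$.

The weights of positive neurons never decrease, so $U\ge1/4$. Hence at time $t$ some $j\in J$ has $mu_j\ge e^{d/100}/8\ge e^{d/200}$. Let $t_2\le t$ be the first time that $\max_jmu_j=e^{d/200}$. Let $t_1$ be the first time that $\|\alpha\|_2=d/500$, which exists since the clock is unbounded.

Up to time $\min\{t_1,t_2\}$, we have $\tau\le d^{3/2}$ and $u_j\le e^{-d/200}$. So eq. (8) gives $|\ln(mu_j)-H(\omega_j(0))|\le1$ for large $d$. Since $H\le2\|\alpha\|_2\le d/250<d/200-1$ on this interval, it follows that $t_1<t_2$.

At time $t_1$, take $e=\alpha/\|\alpha\|_2$. Each neuron counted above has $H(\omega_j(0))\ge2\langle\alpha,v_j(0)\rangle\ge\xi d/250=4\xi^2d$. Therefore $U(t_1)\ge e^{3\xi^2d-1}$, and part 2 of Lemma 3.2 gives
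$$\ln t\ge\ln t_1\ge\frac{e^{3\xi^2d-1}-2}{2d^{3/2}}\ge e^{\xi^2d}.\qquad\square$$

*Proof of Theorem 5.1, part 3.* Put $s:=k^{-4}$. Draw $y=-1$ with probability $k^{-2}$, and $y=1$ otherwise. Independently draw a uniform sign $\xi$ and a uniform index $l\in\{3,\dots,d\}$, and set
$$x:=\tfrac12(e_l+\xi se_1)\ \text{ if }y=1,\qquad x:=\tfrac12(e_l+\xi se_2)\ \text{ if }y=-1.$$
The four-neuron network $x\mapsto(|\langle e_1,x\rangle|-|\langle e_2,x\rangle|)/4$ shows that $\gamma_{\mathcal D}\ge s/8=\gamma$.

With probability $1-\mathcal O(1/k)$, the sample has three properties:

- the indices $l_i$ are distinct;
- the number of negative examples lies in $[k^9/2,2k^9]$;
- each sign $\xi$ occurs in at least $n/4$ positive examples.

Fix such a sample, and call an index $o\ge3$ *fresh* if it differs from every $l_i$. At least $d/2$ indices are fresh. Implied constants below are universal.

**Step 1: the sample is fitted quickly.** All inputs have the same norm, so $\mu:=\mathbb E\sigma(\langle\theta,x_i\rangle)=\Theta(d^{-1/2})$ does not depend on $i$. Also $\mathbb E[\theta\,\sigma(\langle\theta,x\rangle)]=x/(2d)$. Hence the function
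$$W(\theta):=\frac1{\mu\sqrt d}-8\sqrt d\sum_{i:y_i=-1}\theta_{l_i}$$
satisfies $\mathbb E[W\sigma(\langle\theta,x_i\rangle)]=y_i/\sqrt d$ and $\mathbb EW^2=\Theta(k^9)$. With $\bar W:=W/\sqrt{\mathbb EW^2}$, define
$$D(\beta,\theta):=\frac{1+|\bar W|+\beta\bar W}{1+\mathbb E|\bar W|},\qquad\gamma_0:=\frac1{4\sqrt{d\,\mathbb EW^2}}=\Theta\Big(\frac{k^{-4.5}}{\sqrt d}\Big)=\Theta(k^{-16}).$$
Then $D$ is a bounded probability density, with $\mathbb E[Dz_i]\ge2\gamma_0$ and $\mathbb E[D\ln D]\le\ln\mathbb ED^2\le\ln9$.

Take $\bar p_j\propto D(\omega_j(0))$. By the law of large numbers, for wide networks $\bar p$ has margin at least $\gamma_0$, relative entropy at most $R=3$, and $\|\bar p\|_\infty\to0$. So Theorem 3.1 applies with $\rho:=k^{-1/4}\gamma_0$. Here $T=\mathcal O(k^{16}\ln k)$ and $\rho T=\mathcal O(k^{-1/4}\ln k)$, so $t_0\le k^{28}$. Thus
$$\operatorname{mar}(t)\ge\rho=\Theta(k^{-4.75}/\sqrt d)\qquad\text{for all }t\ge k^{28}.\tag{10}$$

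**Step 2: the clock stays small.** From now on $k^{28}\le t\le\exp(e^k)$. Jensen's inequality gives $\ln Z\ge\mathbb E[DH]-\mathbb E[D\ln D]\ge4\gamma_0\tau-\ln9$. By Lemmas C.1 and 3.2, for wide networks
$$e^{4\gamma_0\tau}/10\le U\le2+2\tau e^k.$$
For large $k$, this forces $\tau\le k/\gamma_0=\mathcal O(k^{5.5}\sqrt d)$.

**Step 3: second moments.** The function $H$ does not involve the fresh coordinates. So under $\mathbb E_\alpha$, given $\beta$ and the other coordinates, the fresh coordinates are uniform on a sphere of some radius $\varrho\le1$. In particular, each has conditional second moment at most $2/d$.

Let $o$ be fresh, and let $l$ be an index that is not fresh, with $|\partial_lH|\le L$. Rotation invariance gives $\mathbb E[(\theta_o\partial_l-\theta_l\partial_o)(\theta_l\theta_oe^H)]=0$. Therefore
$$\mathbb E_\alpha\theta_l^2=\mathbb E_\alpha[\theta_o^2(1+\theta_l\partial_lH)]\le\frac2d\Big(1+L\sqrt{\mathbb E_\alpha\theta_l^2}\Big),$$
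which implies $\mathbb E_\alpha\theta_l^2=\mathcal O(1/d+L^2/d^2)$.

For $l\in\{1,2\}$ take $L=s\tau$, obtaining $\mathbb E_\alpha\theta_l^2=\mathcal O(k^3/d)$. Next, for each sign $\xi$, choose a positive example $i$ with that sign and with $\alpha_i\le4\tau/n=\mathcal O(k^{-5.5}\sqrt d)$. For $l=l_i$ take $L=\alpha_i$, obtaining $\mathbb E_\alpha\theta_{l_i}^2=\mathcal O(1/d)$.

**Step 4: fresh positive points resemble the chosen examples.** Let $i$ be one of the two chosen examples, and let $\tilde x$ be $x_i$ with $l_i$ replaced by a fresh index $o$. Put $Y:=\sigma(\langle\theta,x_i\rangle)-\sigma(\langle\theta,\tilde x\rangle)$, so that $|Y|\le|\theta_{l_i}-\theta_o|$.

Swapping the coordinates $l_i$ and $o$ preserves the uniform law, sends $Y$ to $-Y$, and sends $H$ to $\tilde H:=H-2\alpha_i\beta Y$. Using $|e^H-e^{\tilde H}|\le|H-\tilde H|(e^H+e^{\tilde H})/2$,
$$|\bar h(x_i)-\bar h(\tilde x)|=\frac{|\mathbb E[\beta Y(e^H-e^{\tilde H})]|}{2Z}\le\alpha_i\,\mathbb E_\alpha Y^2=\mathcal O(k^{-5.5}/\sqrt d).\tag{11}$$

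**Step 5: fresh negative points resemble fresh positive points.** For a fresh $o$ and $l\in\{1,2\}$, define
$$\Sigma_l:=\bar h\big(\tfrac12(e_o+se_l)\big)+\bar h\big(\tfrac12(e_o-se_l)\big).$$
The identity $\sigma(r+r')+\sigma(r-r')-2\sigma(r)=(|r'|-|r|)_+$ gives
$$|\Sigma_l-\bar h(e_o)|\le\mathbb E_\alpha(s|\theta_l|-|\theta_o|)_+.$$
When $\varrho\ge1/2$, the conditional density of $\theta_o$ is $\mathcal O(\sqrt d)$, so the conditional expectation of the right-hand integrand is $\mathcal O(\sqrt d\,s^2\theta_l^2)$.

The event $\varrho<1/2$ has uniform probability $e^{-\Omega(d)}$, since only $n+2=o(d)$ coordinates are not fresh. Tilting by $e^H/Z$ multiplies this by at most $e^{4\tau}=e^{o(d)}$. By Step 3,
$$|\Sigma_1-\Sigma_2|=\mathcal O(k^{-5}/\sqrt d).\tag{12}$$

**Conclusion.** By eq. (10) and Lemma C.1, for wide networks both chosen examples have $\bar h(x_i)\ge3\rho/4$. The errors in eqs. (11) and (12) are $\mathcal O(k^{-1/4}\rho)$. So for large $k$, $\Sigma_2\ge\rho$ for every fresh $o$.

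By Lemma C.1 again, the actual network is positive on at least one of the two negative points $\frac12(e_o\pm se_2)$, for every fresh $o$ and every $t$ in the stated range. Its test error is therefore at least
$$k^{-2}\cdot\frac12\cdot\frac12=\frac k{256\,n\gamma^2}.\qquad\square$$
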